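\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Uniform Polynomial Stability of Spectral Galerkin Approximations of Variable Coefficient Wave Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{5.6in}
{\bf Abstract.}
We study the wave equation of a smooth metric $g$ on a closed manifold, discretized by the Galerkin method in the eigenfunctions of frequency at most $N$ of a second smooth metric $g_0$. No filtering or numerical viscosity is used. If an open set $\omega$ satisfies the geometric control condition for both metrics, we prove that the scheme is observable from $\omega$ in the geometric control time of $g$, with a constant $O(N(\log N)^\kappa)$. Damping on $\omega$ then gives decay of smooth data at the rate $t^{-1}(\log t)^{\kappa+1}$, uniformly in $N$. The logarithms disappear if the derivatives of the geodesic flow of $g_0$ grow polynomially, as on flat tori and round spheres. In that case the orders $N$ and $t^{-1}$ are optimal whenever observation and damping stay away from the points of maximal wave speed. The control condition for $g_0$ cannot be dropped. We also answer a question of Liu, Lu and Zhang: for every exponentially stabilizing position of their damping strip, their Galerkin scheme on the rectangle has the exact uniform decay rate $t^{-3/4}$.
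\end{minipage}
\end{center}

\section{Introduction}

Let $(M,g)$ be a smooth, closed, connected Riemannian manifold, and consider
\begin{equation}\label{sys}
u_{tt}-\Delta_g u+a(x)u_t=0\quad\text{in }(0,\infty)\times M,\qquad 0\le a\in L^\infty(M).
\end{equation}
The eigenfunctions of $\Delta_g$ are rarely known, so a spectral method uses those of a smooth reference metric $g_0$, such as Fourier modes or spherical harmonics. For $N\ge1$ let $V_N$ be the span of the eigenfunctions of $-\Delta_{g_0}$ with eigenvalue at most $N^2$. The Galerkin approximation of \eqref{sys} is a function $u(t)\in V_N$ such that
\begin{equation}\label{gal}
\int_M\big(u_{tt}\bar w+g(\nabla u,\nabla\bar w)+au_t\bar w\big)\,dv_g=0\qquad\text{for all }w\in V_N.
\end{equation}
Its energy satisfies
\[
E(u)=\frac12\int_M\big(|u_t|^2+|\nabla u|_g^2\big)\,dv_g,\qquad \frac{d}{dt}E(u)=-\int_Ma|u_t|^2\,dv_g .
\]

By the results of Rauch--Taylor and Bardos--Lebeau--Rauch (\cite{RT,BLR}), the undamped equation is observable in time $T$ from an open set $\omega$ under the geometric control condition
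\begin{itemize}
\item[(G)] every unit speed geodesic of $g$ meets $\omega$ at some time in $(0,T)$.
\end{itemize}
If moreover $a\ge a_0>0$ on $\omega$, then \eqref{sys} is exponentially stable. These properties are often lost in discretization (\cite{IZ,Z}). For finite differences the observability constant can grow exponentially with the resolution (\cite{Micu}); see \cite{LW} for high order schemes. The usual remedies are to filter the high frequencies (\cite{Erv,Miller}) or to add numerical viscosity (\cite{TZ,RTT,ANVW}). For polynomial spectral methods with constant coefficients, the loss of uniform boundary observability and its repair are studied in \cite{BU,GU,BC}.

The closest work to ours is that of Liu, Lu and Zhang \cite{LLZ}. They approximate
\begin{equation}\label{model}
u_{tt}-u_{xx}-(1+x^2)u_{yy}+\chi_{\mathbb G}u_t=0,\qquad \mathbb G=(\eta-\delta,\eta+\delta)\times(0,\pi),
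\end{equation}
with Dirichlet conditions on $(-1,1)\times(0,\pi)$ and $0<\delta\le1/4$, in the sine basis. They show that \eqref{model} is exponentially stable exactly when $|\eta|\le\delta$, and that even then the approximations are not uniformly exponentially stable. They ask whether the uniform decay is polynomial or only logarithmic.

In this paper we address that question for an arbitrary pair of smooth metrics on a closed manifold. A second geometric condition enters, which concerns the basis rather than the equation:
\begin{itemize}
\item[(G$_0$)] every complete geodesic of $g_0$ meets $\omega$.
\end{itemize}
We call $g_0$ \emph{tempered} if the derivatives of each order of its geodesic flow on the unit cosphere bundle grow at most polynomially in time. Flat tori and round spheres are tempered. Under (G) and (G$_0$), we prove that all solutions of \eqref{gal} with $a=0$ satisfy
\begin{equation}\label{intro}
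E(u)\le CN\big(\log(e+N)\big)^\kappa\int_0^T\!\!\int_\omega|u_t|^2\,dv_g\,dt ,
\end{equation}
with $\kappa=0$ if $g_0$ is tempered (Theorem \ref{th-obs}). If $a\ge a_0>0$ on $\omega$, smooth data therefore decay uniformly in $N$ like $t^{-1}$ for tempered $g_0$, and like $t^{-1}(\log t)^{\kappa+1}$ in general (Theorem \ref{th-decay}). For tempered $g_0$, the orders $N$ and $t^{-1}$ are optimal when $\overline\omega$ and $\supp a$ avoid the points of maximal wave speed (Theorem \ref{th-opt}). Without (G$_0$), the constant can grow exponentially although (G) holds (Remark \ref{rem-sphere}).

System \eqref{model} has a boundary and violates (G$_0$), so it needs a separate argument. We show that for $|\eta|\le\delta$ its approximations have the exact uniform rate $t^{-3/4}$ (Theorem \ref{th-rect}).

The proofs use the sharpness of the frequency cutoff. A Galerkin solution lies below the cutoff, and its residual in the continuous equation lies above it. If both are transported by the Schr\"odinger group of $g_0$, their correlations extend holomorphically to a half-plane in the transport parameter. The imaginary parts of these correlations measure the energy scattered at the cutoff. Since the wave operator is local, the correlations are small over $\omega$, and analyticity spreads this smallness along the geodesics of $g_0$. Hence a solution that violates \eqref{intro} is not scattered. Its energy follows the geodesics of $g$, and we conclude by the defect measure argument of Lebeau \cite{Leb}.

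The analyticity of such a product is the classical reason why self-adjoint Toeplitz operators with nonconstant symbol have no eigenvalues (Hartman--Wintner \cite{HW}). Our use of it is related to the antilocality of the half-Laplacian (\cite{SG}). Semiclassical limits of symbols of truncated operators are studied in \cite{CLS}.

Section 2 collects preliminaries. Section 3 proves observability and decay, Section 4 proves optimality, and Section 5 treats the rectangle. Inner products are linear in the first argument. The letters $C,c$ denote positive constants independent of the discretization, and $O(h^\infty)$ means $O(h^k)$ for every $k$.

\section{Preliminaries}

Write $dv_g=\rho\,dv_{g_0}$, and let $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $L^2(dv_{g_0})$. Set
\[
h=1/N,\qquad L=-\rho\Delta_g,\qquad D_0=(-\Delta_{g_0})^{1/2},\qquad \Pi=\mathbf 1_{[0,1]}(hD_0).
\]
Then $L$ is symmetric, and \eqref{gal} reads $\Pi(\rho u_{tt}+Lu+\rho au_t)=0$. By elliptic regularity, $\|h^2Lw\|\le C\|w\|$ on $V_N$. The Galerkin eigenfunctions $e_j\in V_N$ are defined by
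\[
\Pi(L-\lambda_j^2\rho)e_j=0,\qquad 0=\lambda_0<\lambda_1\le\lambda_2\le\dots\le c_1N,
\]
and are taken orthonormal in $L^2(dv_g)$. The constant $c_1$ is independent of $N$, and by the min--max principle $\lambda_1$ is bounded away from zero. For an undamped solution $u=\sum u_j(t)e_j$, the modal energies $E_j=\frac12(|u_j'|^2+\lambda_j^2|u_j|^2)$ are constant and add up to $E(u)$.

The energy space is $\mathcal H_N=(V_N/\mathbb C)\times V_N$, with squared norm $2E$. The generator of \eqref{gal} has the form
\begin{equation}\label{gen}
A_N=A_N^0-B_N^*B_N,\qquad (A_N^0)^*=-A_N^0,\qquad \sup_N\|B_N\|<\infty,
\end{equation}
where $B_N(u,v)=a^{1/2}v\in L^2(dv_g)$. Uniform decay of smooth data is measured by
\[
\mathcal D(t)=\sup_N\|e^{tA_N}A_N^{-1}\| .
\]

\begin{lemma}\label{lem-abs}
Let $(A_N)$ be a countable family of the form \eqref{gen} on finite dimensional Hilbert spaces.
\begin{enumerate}
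\item[\rm(i)] Let $k\ge1$ be continuous and increasing, and suppose that
\begin{equation}\label{hautus}
\|U\|^2\le Ck(|\lambda|)\big(\|B_NU\|^2+\|(A_N^0-i\lambda)U\|^2\big)
\end{equation}
for all $N$, all $U$ and all real $\lambda$. Then $\|(i\lambda-A_N)^{-1}\|\le Ck(|\lambda|)$. For $t\ge2$, we have $\mathcal D(t)\le Ct^{-1/\alpha}$ if $k(\lambda)=(1+\lambda)^\alpha$, and $\mathcal D(t)\le Ct^{-1}(\log t)^{\kappa+1}$ if $k(\lambda)=(1+\lambda)(\log(e+\lambda))^\kappa$.
\item[\rm(ii)] Suppose that the $A_N$ are invertible. If $A_N^0U=i\lambda U$ and $\|U\|=1$, then $\mathcal D(t)\ge c/(1+|\lambda|)$ whenever $2t\|B_NU\|^2\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $(i\lambda-A_N)U=F$, then $\|B_NU\|^2\le\|F\|\|U\|$ and $\|(A_N^0-i\lambda)U\|\le\|F\|+C\|B_NU\|$. Thus $\|U\|^2\le Ck(\|F\|\|U\|+\|F\|^2)$, which gives the resolvent bound. The same bound holds for $A=\bigoplus_NA_N$, which generates a contraction semigroup on a Hilbert space.

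For such a generator, a resolvent bound $C(1+|\lambda|)^\alpha$ on $i\mathbb R$ implies $\|e^{tA}A^{-1}\|=O(t^{-1/\alpha})$ (\cite[Theorem 2.4]{BT}). A bound $Ck(|\lambda|)$ implies $\|e^{tA}A^{-1}\|=O(1/k_{\log}^{-1}(ct))$, where $k_{\log}(\lambda)=k(\lambda)\log((1+k(\lambda))(1+\lambda))$ (\cite[Theorem 1.5]{BD}). This gives both rates.

(ii) The function $W=e^{tA_N}U$ satisfies $\int_0^\infty\|B_NW\|^2dt\le1/2$ and
\[
\Big|\frac d{dt}\ip{W}{e^{i\lambda t}U}\Big|\le\|B_NW\|\|B_NU\|.
\]
Hence $\|W(t)\|\ge1/2$ for the stated $t$, while $\|A_NU\|\le|\lambda|+C$.
\end{proof}

\begin{lemma}[\cite{RT,BLR}]\label{lem-blr}
Let $I$ be a bounded open interval such that every unit speed geodesic of $g$ meets $\omega$ at a time in $I$. Then $E(u)\le C\|u_t\|^2_{L^2(I\times\omega)}$ for every finite energy solution of $u_{tt}=\Delta_gu$.
\end{lemma}

We also use the standard semiclassical calculus on compact manifolds: composition, functional calculus, Egorov's theorem for bounded times, the sharp G\aa rding inequality and semiclassical measures (\cite{Zw}). We fix a quantization $\Op=\Op_h$ that maps real symbols to symmetric operators. The norm of a covector for $g_0$ is written $|\xi|_0$.

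\section{Observability and polynomial stability under (G) and (G$_0$)}

For $\kappa\ge0$ write $\ell(\lambda)=(\log(e+\lambda))^\kappa$. This section proves the following two theorems.

\begin{theorem}\label{th-obs}
Assume {\rm(G)} and {\rm(G$_0$)}. There exist $\varepsilon,C>0$ and $\kappa\ge0$, with $\kappa=0$ if $g_0$ is tempered, such that for all $N\ge1$ every solution of \eqref{gal} with $a=0$ satisfies
\begin{equation}\label{obs}
\sum_{\lambda_j\le\varepsilon N}E_j+\frac1{N\ell(N)}\sum_{\lambda_j>\varepsilon N}E_j\le C\int_0^T\!\!\int_\omega|u_t|^2\,dv_g\,dt .
\end{equation}
\end{theorem}

For tempered $g_0$, the left side dominates a multiple of $\sum_j(1+\lambda_j)^{-1}E_j$. Thus observability is uniform in $N$ with a loss of half a derivative.

\begin{theorem}\label{th-decay}
Assume {\rm(G)}, {\rm(G$_0$)} and $a\ge a_0>0$ on $\omega$. Then
\[
\sup_N\|(i\lambda-A_N)^{-1}\|\le C(1+|\lambda|)\,\ell(|\lambda|),\qquad\lambda\in\mathbb R .
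\]
For $t\ge2$ we have $\mathcal D(t)\le Ct^{-1}(\log t)^{\kappa+1}$, and $\mathcal D(t)\le Ct^{-1}$ if $g_0$ is tempered.
\end{theorem}

We need four lemmas. The first propagates smallness along the boundary of a half-plane and is the only source of the logarithm in \eqref{obs}.

\begin{lemma}\label{lem-hol}
Let $s_0,S>0$, and let $w(s)=C_1e^{C_1|s|}$ or $w(s)=C_1(1+|s|)^{C_1}$ with $C_1\ge1$. There is $\kappa\ge0$, equal to $0$ in the second case, with the following property. Let $N_n\ge1$, and let $G_n$ be bounded and continuous on $\{\Im z\ge0\}$ and holomorphic in its interior. Suppose that
\begin{enumerate}
\item[\rm(a)] $|G_n(s)|\le C\min(w(s),N_n)$ for $s\in\mathbb R$;
\item[\rm(b)] $\epsilon_n:=\sup_{|s|\le s_0}|G_n(s)|$ satisfies $\epsilon_n\ell(N_n)\to0$;
\item[\rm(c)] $\Im G_n$ is bounded in $C^1([-S-2,S+2])$.
\end{enumerate}
Then $G_n\to0$ uniformly on $[-S,S]$.
\end{lemma}

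\begin{proof}
We may assume that $C=1$ in (a) and that $0<\epsilon_n\le1$. Put $R=S+2$ and $W_n=\log\min(w,N_n)\ge0$. On the real line,
$\log|G_n|\le W_n+\mathbf 1_{[-s_0,s_0]}\log\epsilon_n$.
Let $|z|\le R$ and $y=\Im z>0$. The Poisson kernel $y/(\pi|z-\sigma|^2)$ is at least $cy$ for $|\sigma|\le s_0$, and at most $Cy\sigma^{-2}$ for $|\sigma|\ge2R$. Since $\log|G_n|$ is subharmonic and bounded above,
\[
\log|G_n(z)|\le C+Cy\int_{|\sigma|\ge2R}\frac{W_n(\sigma)}{\sigma^2}\,d\sigma+cy\log\epsilon_n .
\]
The integral is bounded for polynomial $w$. For exponential $w$, splitting it at $|\sigma|=\log(e+N_n)$ bounds it by $C+C\log\log(e+N_n)$. For a suitable $\kappa$ we therefore have
\[
|G_n(z)|\le C\big(\epsilon_n\ell(N_n)\big)^{cy}.
\]
So $G_n$ is bounded on the half-disc of radius $R$ and tends to zero at its interior points.

Take a real $\chi\in C_c^\infty(-R,R)$ equal to $1$ on $[-S-1,S+1]$, and set
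\[
K_n(z)=\frac1\pi\int\frac{\chi(\sigma)\Im G_n(\sigma)}{\sigma-z}\,d\sigma .
\]
By (c) and the Plemelj--Privalov theorem, $K_n$ is bounded in the H\"older space $C^{1/2}$ of the closed half-disc. The functions $G_n-K_n$ are uniformly bounded there and real on $(-S-1,S+1)$, so they extend by reflection to uniformly bounded holomorphic functions on $|z|<S+1$. Hence $(G_n)$ is equicontinuous on the closed half-disc of radius $S$, and the conclusion follows.
\end{proof}

We now set up the estimate of the residual. By (G) and compactness, there are open intervals $I_0\Subset I\Subset(0,T)$ such that every unit speed geodesic of $g$ meets $\omega$ at a time in $I_0$. On $\mathcal M=(\mathbb R/2T\mathbb Z)\times M$ let
\[
P=h^2(\rho\partial_t^2+L),\qquad Q=\tfrac12h^2D_0^2,\qquad U(s)=e^{-isQ/h}.
\]
The principal symbols of $P$ and $Q$ are $p=\rho(|\xi|_g^2-\tau^2)$ and $q=|\xi|_0^2/2$. Let $\varphi_s$ be the flow of the Hamiltonian field $H_q$. It fixes $(t,\tau)$ and preserves the compact set
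\[
\mathcal K=\{t\in\overline{I_0},\ |\tau|\le c_1+1,\ 1/2\le|\xi|_0\le2\}.
\]
Let $\mathcal S$ be the space of real smooth symbols supported in $\mathcal K$, and let $\|\cdot\|_k$ be the $C^k$ norm.

By (G$_0$) and compactness, there are an open set $\omega_1\Subset\omega$, finitely many times $s_i\in[-S,S]$, and a smooth partition of unity $\vartheta_i\ge0$ on $\{1/2\le|\xi|_0\le2\}$, such that $\varphi_{s_i}(\supp\vartheta_i)$ lies over $\omega_1$. Let $\mathcal S_1\subset\mathcal S$ consist of the symbols supported over $\omega_1$. Every $b\in\mathcal S$ decomposes as
\begin{equation}\label{dec}
b=\sum_ib_i\circ\varphi_{s_i},\qquad b_i=(\vartheta_ib)\circ\varphi_{-s_i}\in\mathcal S_1,\qquad\|b_i\|_k\le C_k\|b\|_k .
\end{equation}

Consider functions $v,r$ on $\mathcal M$ such that, with a fixed $C_0$,
\begin{equation}\label{adm}
\|v\|+\|Pv\|+\|r\|\le C_0,\qquad\Pi v=v,\qquad\Pi r=0,\qquad r=Pv\ \text{ on }I\times M .
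\end{equation}
Define
\[
m=\|v\|^2_{L^2(I\times\omega)},\qquad\Phi(b)=\ip{\Op(b)v}{r}.
\]

\begin{lemma}\label{lem-res}
There exist $k$, $C$ and $\kappa$, with $\kappa=0$ if $g_0$ is tempered, such that \eqref{adm} implies
\begin{equation}\label{key}
|\Phi(b)|\le C\big(h+\ell(N)m\big)\|b\|_k,\qquad b\in\mathcal S .
\end{equation}
If, along a sequence $h\to0$, we have $\ell(N)m=o(h)$ and $v$ has a semiclassical measure $\mu$, then
\begin{equation}\label{inv}
\int pb\,d\mu=\int H_pb\,d\mu=0,\qquad b\in\mathcal S .
\end{equation}
\end{lemma}

\begin{proof}
{\bf Step 1.} The remainders of the calculus depend on finitely many derivatives of the symbol. Hence, for a large $k_0$ and all $b\in\mathcal S$,
\begin{equation}\label{calc}
\|\Op(b)\|+\frac1h\big\|[P,\Op(b)]\big\|+\frac1h\Big\|\frac ih[Q,\Op(b)]-\Op(H_qb)\Big\|\le C\|b\|_{k_0}.
\end{equation}
We take $k_0$ large enough for the $O(h^2)$ remainders below as well, and put $k=k_0+1$. Since $r-Pv$ vanishes on $I\times M$ and $I_0\Subset I$,
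\begin{equation}\label{im}
2i\Im\Phi(b)=\ip{[P,\Op(b)]v}{v}+O(h^2\|b\|_{k_0})=O(h\|b\|_{k_0}).
\end{equation}
Set
\[
F_b(s)=\ip{U(-s)\Op(b)U(s)v}{r}.
\]
There is a weight $w$ as in Lemma \ref{lem-hol}, polynomial if $g_0$ is tempered, such that
\begin{equation}\label{ego}
\|b\circ\varphi_s\|_j\le w(s)\|b\|_j\quad(j\le k),\qquad|F_b(s)-\Phi(b\circ\varphi_s)|\le hw(s)\|b\|_{k_0}
\end{equation}
for all real $s$. The first bound is the growth estimate for the flow. The second follows, after enlarging $w$, by differentiating $U(-\sigma)\Op(b\circ\varphi_{s-\sigma})U(\sigma)$ in $\sigma$ and using \eqref{calc}. We take $\kappa$ from Lemma \ref{lem-hol} for this $w$, this $S$, and the number $s_0$ of Step 3.

By \eqref{calc} we also have $F_b'=F_{H_qb}+O(h\|b\|_{k_0})$. Together with \eqref{im} and \eqref{ego}, this gives
\begin{equation}\label{c1}
\|\Im F_b\|_{C^1([-S-2,S+2])}\le Ch\|b\|_k .
\end{equation}

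{\bf Step 2.} The function $v$ lies in the spectral subspace $Q\le1/2$, and $r$ lies in the subspace $Q>1/2$. Therefore
\[
F_b(z)=\big\langle\Op(b)\,e^{iz(1/2-Q)/h}v,\ e^{-i\bar z(Q-1/2)/h}r\big\rangle
\]
extends $F_b$ continuously to $\Im z\ge0$ and holomorphically to $\Im z>0$. Both exponentials are contractions on the respective subspaces, so $|F_b(z)|\le C\|b\|_k$. With
$\mathcal X=\sup\{|\Phi(b)|:b\in\mathcal S,\ \|b\|_k\le1\}$, we obtain from \eqref{ego}
\begin{equation}\label{major}
|F_b(s)|\le C\min\big((\mathcal X+h)w(s),\,1\big)\|b\|_k,\qquad s\in\mathbb R .
\end{equation}

{\bf Step 3.} We claim that for some $s_0>0$,
\begin{equation}\label{small}
|F_b(s)|\le C(m+h^2)\|b\|_k,\qquad b\in\mathcal S_1,\quad|s|\le s_0 .
\end{equation}
Fix $\chi\in C_c^\infty(I\times\omega)$ equal to $1$ near $\overline{I_0}\times\overline{\omega_1}$. Fix a real, compactly supported symbol $\tilde\chi$ that equals $1$ near $\mathcal K\cap\{x\in\overline{\omega_1}\}$ and is supported over the interior of $\{\chi=1\}$. Then $\Op(b)=\Op(\tilde\chi)\Op(b)\Op(\tilde\chi)+O(h^2\|b\|_{k_0})$. With $\Gamma_s=U(-s)\Op(\tilde\chi)U(s)$, it follows that
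\[
|F_b(s)|\le C\big(\|\Gamma_sv\|\|\Gamma_sr\|+h^2\big)\|b\|_k .
\]
For small $|s|$, Egorov's theorem shows that $\Gamma_s=\Gamma_s\chi+O(h^\infty)$, and that $\Gamma_s$ is uniformly bounded from the semiclassical Sobolev space $H_h^{-2}$ to $L^2$. Since $P$ is a differential operator,
\[
\|\chi r\|_{H_h^{-2}}=\|\chi Pv\|_{H_h^{-2}}\le Cm^{1/2}.
\]
Thus $\|\Gamma_sv\|+\|\Gamma_sr\|\le C(m^{1/2}+h)$, which proves \eqref{small}.

{\bf Step 4.} If \eqref{key} fails, there is a sequence with $h+\ell(N)m=o(\mathcal X)$. Since $\mathcal X\le C$, we have $h\to0$. For each term of the sequence, choose $b$ with $\|b\|_k\le1$ and $|\Phi(b)|\ge\mathcal X/2$, and decompose it by \eqref{dec}. By \eqref{major}, \eqref{small} and \eqref{c1}, the functions $F_{b_i}/\mathcal X$ satisfy (a), (b) and (c) of Lemma \ref{lem-hol}. Hence
\[
\Phi(b)=\sum_iF_{b_i}(s_i)+O(h)=o(\mathcal X),
\]
a contradiction. This proves \eqref{key}.

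{\bf Step 5.} Suppose that $\ell(N)m=o(h)$, so that $\mathcal X=O(h)$, and fix $b\in\mathcal S$. Then $\int pb\,d\mu=\lim\Phi(b)=0$. Lemma \ref{lem-hol} now applies to $F_{b_i}/h$ and gives $F_{b_i}(s_i)=o(h)$. By Egorov's theorem,
\[
B=\sum_iU(-s_i)\Op(b_i)U(s_i)
\]
is a symmetric pseudodifferential operator, microlocalized in $\mathcal K$, with principal symbol $b$. We have shown that $\ip{Bv}{r}=o(h)$. As in \eqref{im},
\[
2i\Im\ip{Bv}{r}=\ip{[P,B]v}{v}+O(h^2)=\frac hi\int H_pb\,d\mu+o(h).
\]
This proves \eqref{inv}.
\end{proof}

\begin{remark}\label{rem-stat}
The proof uses only {\rm(G$_0$)}, and $(t,\tau)$ are parameters in it. Steps 1--4 hold unchanged on $\mathcal M=M$ for $P=h^2(L-\lambda^2\rho)$, uniformly for $0\le\lambda\le c_1N$. In that case $r=Pv$, $m=\|v\|_{L^2(\omega)}^2$ and $\mathcal K=\{1/2\le|\xi|_0\le2\}$.
\end{remark}

\begin{lemma}\label{lem-high}
Let $\varepsilon>0$. For large $N$, every undamped Galerkin solution made of modes with $\lambda_j\ge\varepsilon N$ satisfies $E(u)\le CN\ell(N)\|u_t\|^2_{L^2(I\times\omega)}$.
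\end{lemma}

\begin{proof}
Otherwise there is a sequence with $N\to\infty$, $E(u)=1$ and $\ell(N)\|u_t\|^2_{L^2(I\times\omega)}=o(h)$. Write
\[
u_t=\sum_j\big(\alpha_je^{i\lambda_jt}+\beta_je^{-i\lambda_jt}\big)e_j,\qquad\sum_j(|\alpha_j|^2+|\beta_j|^2)=1 .
\]
Take a real $\theta\in C_c^\infty(0,T)$ equal to $1$ on $I$. Then $v=\theta u_t$ and $r=\theta Pu_t$ satisfy \eqref{adm}. The sequence $v$ is microlocalized in the compact set $\{|\xi|_0\le1,\ \varepsilon\le|\tau|\le c_1\}$, and a subsequence has a semiclassical measure $\mu$ supported there. The terms $\alpha_j\bar\beta_je^{2i\lambda_jt}$ average out, so the projection of $\rho\mu$ on the time axis is $\theta^2dt$. In particular, $\mu\ne0$ over $I_0\times M$, whereas $\mu=0$ over $I_0\times\omega$.

By Lemma \ref{lem-res}, \eqref{inv} holds for $b\in\mathcal S$. If $b$ is compactly supported in $\{t\in I_0,\ |\xi|_0<1\}$, then $\Op(b)r=O(h^\infty)$ because $\Pi r=0$. The computations of Step 5 then give \eqref{inv} for this $b$ too. By a partition of unity, $p\mu=0$ and $H_p\mu=0$ over $I_0\times M$.

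Thus the support of $\mu$ over $I_0\times M$ is a union of null bicharacteristics with $\tau\ne0$. When parametrized by $t\in I_0$, these project to unit speed geodesics of $g$. Each of them meets $\omega$, which is a contradiction.
\end{proof}

\begin{lemma}\label{lem-low}
There is $\varepsilon>0$ such that, for large $N$, every undamped Galerkin solution made of modes with $\lambda_j\le2\varepsilon N$ satisfies $E(u)\le C\|u_t\|^2_{L^2(I\times\omega)}$.
\end{lemma}

\begin{proof}
Put $P_j=h^2(L-\lambda_j^2\rho)$. Choose $\varepsilon$ so small that $\ip{P_jz}{z}\ge c\|z\|^2$ whenever $\lambda_j\le2\varepsilon N$ and $z=\mathbf 1_{[1/2,1]}(hD_0)z$. Let $Y=\chi(hD_0)$ with a real $\chi\in C_c^\infty(1/2,2)$. Since $Y$ preserves $V_N$, we have $\ip{P_je_j}{Y^2e_j}=0$, and therefore
\[
c\|Ye_j\|^2\le\ip{P_jYe_j}{Ye_j}=\ip{[P_j,Y]e_j}{Ye_j}.
\]
Hence $\|Ye_j\|\le Ch\|\chi_1(hD_0)e_j\|+O(h^\infty)$ for any $\chi_1\in C_c^\infty(1/2,2)$ equal to $1$ near $\supp\chi$. Iterating, we get $Ye_j=O(h^\infty)$, uniformly in $j$.

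It follows that $e_j=\chi_0(hD_0)e_j+O(h^\infty)$ in $V_N$, where $\chi_0\in C_c^\infty(-3/4,3/4)$ equals $1$ on $[-2/3,2/3]$. Consequently,
\[
P_je_j=(1-\Pi)P_j\chi_0(hD_0)e_j+O(h^\infty)=O(h^\infty).
\]
As $\dim V_N$ grows polynomially, $\|u_{tt}-\Delta_gu\|=O(h^\infty)E(u)^{1/2}$ uniformly in time. By Duhamel's formula, $u$ differs on $(0,T)$ from the exact solution with the same data by $O(h^\infty)E(u)^{1/2}$ in the energy norm. Lemma \ref{lem-blr} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-obs}]
Let $\mathcal O$ be the integral in \eqref{obs}, and take $\varepsilon$ from Lemma \ref{lem-low}. Let $\psi\in C_c^\infty(-2\varepsilon,2\varepsilon)$ be even and equal to $1$ on $[-\varepsilon,\varepsilon]$. Set
\[
u^\flat=\sum_j\psi(h\lambda_j)u_je_j,\qquad u^\sharp=u-u^\flat.
\]
Then $u^\flat_t$ is the convolution in time of $u_t$ with $h^{-1}\check\psi(t/h)$, where $\check\psi$ is the inverse Fourier transform. Since $I\Subset(0,T)$,
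\[
\|u_t^\flat\|^2_{L^2(I\times\omega)}+\|u_t^\sharp\|^2_{L^2(I\times\omega)}\le C\mathcal O+O(h^\infty)E(u).
\]
For large $N$, Lemmas \ref{lem-high} and \ref{lem-low} give first $E(u)\le CN\ell(N)\mathcal O$ and then $E(u^\flat)\le C\mathcal O$. These imply \eqref{obs}.

Finitely many spaces $V_N$ remain, and for them it suffices to show that $\mathcal O=0$ implies $E(u)=0$. If an element of $V_N$ vanishes on $\omega$, then so do its components in the eigenspaces of $\Delta_{g_0}$, as one sees by applying polynomials in $\Delta_{g_0}$. These components are zero by unique continuation. Hence $\mathcal O=0$ implies $u_t=0$ on $(0,T)\times M$, and so $E(u)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-decay}]
Let $U=U'+U''$ be the splitting into modes with $\lambda_j\le\varepsilon N$ and $\lambda_j>\varepsilon N$, and put $F=(A_N^0-i\lambda)U$. Since $\|e^{tA_N^0}U-e^{i\lambda t}U\|\le t\|F\|$, \eqref{obs} gives
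\[
\|U'\|^2+\frac{\|U''\|^2}{N\ell(N)}\le C\big(\|B_NU\|^2+\|F\|^2\big).
\]
If $|\lambda|\le\varepsilon N/2$, then $\|U''\|\le2\|F\|/(\varepsilon N)$. Otherwise $N\ell(N)\le C(1+|\lambda|)\ell(|\lambda|)$. In both cases \eqref{hautus} holds with $k(\lambda)=(1+\lambda)\ell(\lambda)$, and Lemma \ref{lem-abs} applies.
\end{proof}

\section{Optimality when the damping avoids the fastest points}

Define the maximal wave speed relative to $g_0$, and the set where it is attained, by
\[
c(x)=\max_{\xi\in T_x^*M,\ |\xi|_0=1}|\xi|_g,\qquad c_*=\max_Mc,\qquad Z=\{x:c(x)=c_*\}.
\]
Liu, Lu and Zhang found, in their model, spurious modes concentrated where the speed is largest. The next theorem bounds the mass of the highest mode elsewhere.

\begin{theorem}\label{th-opt}
Assume that $g_0$ is tempered and that $Z$ contains no complete geodesic of $g_0$. Let $e$ be a normalized Galerkin eigenfunction with the largest frequency $\lambda$. For every compact $F\subset M\setminus Z$,
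\begin{equation}\label{tail}
\|e\|^2_{L^2(F)}\le C_F/N .
\end{equation}
Assume also {\rm(G)}, {\rm(G$_0$)} and $\overline\omega\cap Z=\emptyset$. Then the best constant in $E(u)\le C_N\int_0^T\!\int_\omega|u_t|^2$, for undamped Galerkin solutions and large $N$, satisfies $cN\le C_N\le CN$. If moreover $a\ge a_0>0$ on $\omega$ and $\supp a\cap Z=\emptyset$, then
\[
ct^{-1}\le\mathcal D(t)\le Ct^{-1},\qquad t\ge2 .
\]
\end{theorem}

For example, the hypotheses hold for tempered $g_0$ if $Z$ is a point, $\omega$ is the complement of a small closed ball around it, and $a=\chi_\omega$.

\begin{proof}
{\bf Step 1.} A coherent state centered in $\{|\xi|_0<1\}$ lies in $V_N$ up to $O(h^\infty)$. Using such states in the Rayleigh quotient gives $\liminf h\lambda\ge c_*$.

By compactness, there is an open set $\omega'\supset F$ that satisfies (G$_0$) and whose closure avoids $Z$. We apply Remark \ref{rem-stat} to $\omega'$, $v=e$ and $r=Pe$. Suppose that \eqref{tail} fails. Then $h=o(m)$ along a sequence. By \eqref{key} with $\kappa=0$, the limit
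\[
\nu(b)=\lim\Phi(b)/m
\]
exists for all $b\in\mathcal S$ along a subsequence, and $|\nu(b)|\le C\|b\|_k$. The distribution $\nu$ is real by \eqref{im}. It is supported in $\{|\xi|_0=1\}$, because $\Pi e=e$ and $\Pi r=0$.

Over a compact subset of $M\setminus Z$, the symbol $\rho(|\xi|_g^2-h^2\lambda^2)$ of $P$ is at most $-c$ on a fixed neighborhood of $\{|\xi|_0\le1\}$, for large $N$. For $b\ge0$ supported in such a region, the sharp G\aa rding inequality gives $\Re\Phi(b)\le C_bh$. Hence $\nu$ is a nonpositive measure over $M\setminus Z$.

Take $\psi\in C_c^\infty(1/2,2)$ equal to $1$ near $1$, and $\chi\in C_c^\infty(M\setminus Z)$ equal to $1$ on $\omega'$, both with values in $[0,1]$. Put $b_0=\psi(|\xi|_0)$. Since $\psi(hD_0)e\in V_N$, we have $\Phi(b_0)=O(h)$. The functions $(1-\psi(hD_0))e$ and $r$ have separated frequency supports, so
\[
\Re\Phi(\chi^2b_0)=\Re\ip{\chi^2e}{Pe}+O(h)\le-c\|\chi e\|^2+Ch,
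\]
again by the sharp G\aa rding inequality. Therefore
\begin{equation}\label{contr}
\nu(b_0)=0,\qquad\nu(\chi^2b_0)\le-c<0 .
\end{equation}

{\bf Step 2.} For $b\in\mathcal S$ put $f_b(s)=\nu(b\circ\varphi_s)$. This function is real and continuous, and $F_b(s)/m\to f_b(s)$ by \eqref{ego}. Fix an integer $k_1$ with $w(s)\le C|s+i|^{k_1}$. By \eqref{major}, the functions $m^{-1}(z+i)^{-k_1}F_b(z)$ are bounded in $H^\infty$ of the upper half-plane. That space is weak-$*$ closed in $L^\infty(\mathbb R)$, so $f_b$ extends holomorphically to the half-plane with the bound $C|z+i|^{k_1}$. By reflection and Liouville's theorem, $f_b$ is a polynomial of degree at most $k_1$.

If $b\in\mathcal S_1$ and $|s|$ is small, then $b\circ\varphi_s$ is supported over $\omega'$, where $\nu$ is a finite measure. So $|f_b(s)|\le C\|b\|_0$ on a fixed interval around $0$. Since the degree is bounded, the same estimate holds on $[-S,S]$. By \eqref{dec}, $|\nu(b)|\le C\|b\|_0$ for every $b\in\mathcal S$.

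Each polynomial $f_b$ is therefore bounded, and hence constant. Now \eqref{dec} gives $\nu(b)=\sum_i\nu(b_i)\le0$ for all $b\ge0$ in $\mathcal S$. The choice $b=(1-\chi^2)b_0$ contradicts \eqref{contr}. This proves \eqref{tail}.

{\bf Step 3.} The upper bounds are Theorems \ref{th-obs} and \ref{th-decay}. The solution $e^{i\lambda t}e$ gives $C_N\ge cN$. The corresponding unit eigenvector $U$ of $A_N^0$ satisfies $\|B_NU\|^2\le C/N$. Lemma \ref{lem-abs}(ii), with $N$ a large multiple of $t$, gives $\mathcal D(t)\ge c/t$.
\end{proof}

\begin{remark}\label{rem-sphere}
Condition {\rm(G$_0$)} cannot be dropped. Let $g_0$ be the round metric on $\mathbb S^2\subset\mathbb R^3$, let $g=e^{2x_3}g_0$, and let $\omega=\{|x_3|>\delta\}$. The equator is not a geodesic of $g$. By compactness, {\rm(G)} therefore holds for small $\delta$ and some $T$.

For $N^2=l(l+1)$, the function $(x_1+ix_2)^l$ spans the part of $V_N$ with angular momentum $l$. By rotational symmetry it is a Galerkin eigenfunction. Its relative mass in $\omega$ is $O(l^{1/2}(1-\delta^2)^l)$. So the observability constant grows exponentially, and for $a=\chi_\omega$ Lemma \ref{lem-abs}{\rm(ii)} gives $\mathcal D(t)\ge c/\log t$ for large $t$.
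\end{remark}

\section{The sharp uniform rate on the rectangle}

Following \cite{LLZ}, let $\mathbb V_h$ be the span of the functions
\[
\sin\frac{j\pi(x+1)}2\,\sin ny,\qquad j,n\ge1,\quad(j\pi/2)^2+n^2\le h^{-2}.
\]
Let $\mathbb L_h$ be the compression of $-\partial_x^2-(1+x^2)\partial_y^2$ to $\mathbb V_h$. Let $\mathbb A_h$ be the generator of the Galerkin approximation of \eqref{model} on $\mathbb V_h\times\mathbb V_h$, with the energy norm. It has the form \eqref{gen}.

\begin{theorem}\label{th-rect}
Assume $0<\delta\le1/4$ and $|\eta|\le\delta$. Then $\sup_h\|(i\lambda-\mathbb A_h)^{-1}\|\le C(1+|\lambda|)^{4/3}$ for real $\lambda$, and
\[
ct^{-3/4}\le\sup_h\|e^{t\mathbb A_h}\mathbb A_h^{-1}\|\le Ct^{-3/4},\qquad t\ge2 .
\]
\end{theorem}

The notation below is independent of Sections 3 and 4. By symmetry we take $\eta\ge0$, so that $\mathbb G$ contains $\{0<x<\delta\}$. On $\mathbb T=\mathbb R/2\pi\mathbb Z$, put $x=2|\theta|/\pi-1$ for $|\theta|\le\pi$, and set
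\[
D=-i\partial_\theta,\qquad V=\frac4{\pi^2}(1+x^2),\qquad H=D^2+n^2V,\qquad\mathcal I=\{\theta:0<x<\delta\}.
\]
The function $V$ is even, $\pi$-periodic and Lipschitz, with corners at $\pi\mathbb Z$, and $2/5\le V\le1$. Let $\mathcal T_J$ be the space of trigonometric polynomials of degree at most $J$, and let $\Pi_J$ be the orthogonal projection onto it. Norms now refer to $L^2(\mathbb T)$, and $\|\cdot\|_{\mathcal I}$ is the norm of $L^2(\mathcal I)$. After odd extension, the block of $\mathbb L_h$ belonging to $\sin ny$ is $\frac{\pi^2}4\Pi_JH$ acting on the odd elements of some $\mathcal T_J$.

\begin{lemma}\label{lem-1d}
For all $J,n\ge1$, $\lambda\ge0$ and $u\in\mathcal T_J$, with $f=\Pi_J(H-\lambda^2)u$,
\begin{equation}\label{1d}
\|u\|^2\le C(1+\lambda)^{4/3}\big(\|u\|_{\mathcal I}^2+(1+\lambda)^{-2}\|f\|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
{\bf Step 1. Reductions.} For bounded $J$, \eqref{1d} follows from the equivalence of norms. For bounded $\lambda$, suppose that $\|u\|=1$ and $\|u\|_{\mathcal I}+\|f\|\to0$ along a sequence. Then $n$ and $\|D^2u\|$ are bounded. A subsequence converges to a nonzero function that vanishes on $\mathcal I$ and is either a trigonometric polynomial or a solution of an equation $Hu=\lambda^2u$. Both are impossible.

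We may thus assume that $J$ and $\lambda$ are large, that $\|u\|=1$, and that $\|f\|\le\lambda^{1/3}$. We must show that $\|u\|_{\mathcal I}^2\ge c\lambda^{-4/3}$. Pairing the equation with $u$ gives $n\le2\lambda$. Since $D^2$ commutes with $\Pi_J$, we also have
\begin{equation}\label{crude}
\|(H-\lambda^2)u\|\le C\lambda^2 .
\end{equation}

We use two facts about a Fourier multiplier $\vartheta(D/\mu)$ with $\mu\ge1$. Both follow from its convolution kernel and Poisson summation.
\begin{itemize}
\item If $\vartheta\in C_c^\infty$, its commutator with a Lipschitz function is $O(\mu^{-1})$ on $L^2$.
\item If $|\vartheta^{(l)}(\xi)|\le C_l(1+|\xi|)^{1-l}$ for all $l$, then $\zeta_1\vartheta(D/\mu)\zeta_2=O(\mu^{-\infty})$ from $L^2$ to $H^1$ for smooth $\zeta_1,\zeta_2$ with disjoint supports.
\end{itemize}

We claim that for every $\zeta\in C_c^\infty(\mathcal I)$,
\begin{equation}\label{cacc}
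\|\zeta Du\|\le C(\lambda\|u\|_{\mathcal I}+1).
\end{equation}
Let $\Theta=\vartheta(D/\lambda)$, where $\vartheta\in C_c^\infty$ equals $1$ on $[-2,2]$. The second fact gives the required bound for $\zeta D\Theta u$. For $z=(1-\Theta)u\in\mathcal T_J$, the first fact gives
\[
\tfrac34\|Dz\|^2\le\ip{(H-\lambda^2)z}{z}=\ip{(1-\Theta)f-n^2[V,\Theta]u}{z}\le C\lambda\|z\|\le C\|Dz\| .
\]
This proves \eqref{cacc}.

{\bf Step 2. A multiplier that almost preserves $\mathcal T_J$.} Fix an even, nonnegative, nonzero $\beta\in C_c^\infty(\mathcal I)$. Define a real odd function $\phi$ by $\hat\phi(k)=i\sgn(k)\hat\beta(k)$. Then $\phi'=-|D|\beta$, so
\begin{equation}\label{mono}
\phi'(\theta)=\frac1{4\pi}\int_{\mathbb T}\frac{\beta(\theta')\,d\theta'}{\sin^2((\theta-\theta')/2)}>0,\qquad\theta\notin\supp\beta .
\end{equation}
Since $\phi(0)=\phi(\pi)=0$, the function $W=-\phi V'$ is Lipschitz. By \eqref{mono}, $\phi\ge c\theta$ on $[0,\pi/2]$ and $\phi\le-c(\pi-\theta)$ on $[\pi(1+\delta)/2,\pi]$. Hence
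\begin{equation}\label{W}
W\ge cd\quad\text{outside }\mathcal I,\qquad\text{where } d(\theta)=\dist\big(\theta,\tfrac\pi2\mathbb Z\big).
\end{equation}

Let $\chi\in C_c^\infty(-2,2)$ be even, with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$, and put $\psi(\xi)=\int_0^\xi\chi^2$. Let $\sigma$ be smooth and real, with $\sigma(\xi)=\sgn\xi$ for $|\xi|\ge1/2$. For a constant $\gamma\ge1$ to be chosen, set
\[
\Lambda=\gamma\lambda^{2/3},\qquad J_*=\min(J,\Lambda),\qquad\Psi=\Lambda\psi(D/\Lambda),\qquad\Sigma=\sigma(D/J).
\]
We take $\lambda$ so large that $\Lambda\le\lambda/2$. The constants below do not depend on $\gamma$. Define
\[
A=A_1-iA_2,\qquad A_1=\tfrac12(\phi\Psi+\Psi\phi),\qquad A_2=\tfrac12(\beta\Sigma\Psi+\Psi\beta\Sigma).
\]
With $\Psi_j=\Lambda\psi(j/\Lambda)$, the Fourier matrix of $A$ is
\[
A_{jk}=\tfrac i2(\Psi_j+\Psi_k)\big(\sgn(j-k)-\sigma(k/J)\big)\hat\beta(j-k).
\]
For $|k|\le J<|j|$, this entry vanishes unless $|j-k|>J/2$. Since $|\Psi_j|\le|j|$, we get $(1-\Pi_J)A\Pi_J=O(J^{-\infty})$. Using $\|A\|\le C\Lambda$ and \eqref{crude}, we obtain
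\[
|\ip{(H-\lambda^2)u}{Au}|\le C\big(\Lambda\lambda^{1/3}+\lambda^2J^{-2}\big).
\]

Fix a real $\zeta\in C_c^\infty(\mathcal I)$ equal to $1$ near $\supp\beta$. The second fact of Step 1, together with $|\Psi|\le|D|$, gives $A_2=\zeta A_2\zeta+O(J_*^{-\infty})$ on $L^2$. Moreover, $A_2=O(\Lambda)$ on both $L^2$ and $H^1$. Integrating by parts once and using \eqref{crude} and \eqref{cacc}, we find
\[
|\ip{(H-\lambda^2)u}{A_2u}|\le C\Lambda\big(\lambda^2\|u\|_{\mathcal I}^2+1\big)+C\lambda^2J_*^{-2}.
\]
Since $A_1$ is symmetric, it follows that
\begin{equation}\label{upper}
\ip{i[H,A_1]u}{u}=2\Im\ip{(H-\lambda^2)u}{A_1u}\le C\big(\Lambda\lambda^2\|u\|_{\mathcal I}^2+\Lambda\lambda^{1/3}+\lambda^2J_*^{-2}\big).
\end{equation}

{\bf Step 3. Positivity of the commutator.} Put
\[
\varrho(\xi)=\xi\big(\psi(\xi)/\xi\big)^{1/2},\qquad R=\Lambda\varrho(D/\Lambda),\qquad Y=\chi(D/\Lambda).
\]
The function $\varrho$ is smooth and Lipschitz, and the eigenvalues $R_j$ of $R$ satisfy $R_j^2=j\Psi_j$. The Fourier matrix of $i[D^2,A_1]$ is $\frac12(j+k)(\Psi_j+\Psi_k)\widehat{\phi'}(j-k)$, and
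\[
\tfrac12(j+k)(\Psi_j+\Psi_k)-2R_jR_k=(R_j-R_k)^2-\tfrac12(j-k)(\Psi_j-\Psi_k)=O(|j-k|^2).
\]
By Schur's test, $i[D^2,A_1]=2R\phi'R+O(1)$. By \eqref{mono}, $\phi'\ge c-C\zeta^2$. The second fact of Step 1, the bound $|R|\le|D|$ and \eqref{cacc} give $\|\zeta Ru\|\le C(\lambda\|u\|_{\mathcal I}+1)$. Therefore
\begin{equation}\label{kin}
\ip{i[D^2,A_1]u}{u}\ge c\|Ru\|^2-C\big(\lambda^2\|u\|_{\mathcal I}^2+1\big).
\end{equation}

Let $K$ be the convolution kernel of $Y^2=\psi'(D/\Lambda)$ on $\mathbb R$. Acting on periodic functions on $\mathbb R$, the operator $i[V,A_1]$ has the kernel
\[
-\frac{\phi(\theta)+\phi(\theta')}2\,\frac{V(\theta)-V(\theta')}{\theta-\theta'}\,K(\theta-\theta')=\big(W(\theta)+O(|\theta-\theta'|)\big)K(\theta-\theta').
\]
To see the equality, write the difference quotient as an average of $V'$ and use that $\phi$ and $W$ are Lipschitz. Thus $i[V,A_1]=WY^2+O(\Lambda^{-1})$.

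By \eqref{W}, we have $W+W_0\ge cd$ everywhere, where $W_0$ is a large multiple of $\dist(\theta,\mathbb T\setminus\mathcal I)$. Since $W_0$ is Lipschitz and vanishes outside $\mathcal I$,
\begin{align*}
\ip{(W+W_0)Y^2u}{u}&=\ip{(W+W_0)Yu}{Yu}+O(\Lambda^{-1}),\\
\ip{W_0Y^2u}{u}&=\ip{Y^2W_0u}{\mathbf 1_{\mathcal I}u}+O(\Lambda^{-1})=O\big(\|u\|_{\mathcal I}^2+\Lambda^{-1}\big).
\end{align*}
Combining these estimates with \eqref{upper}, \eqref{kin} and $n\le2\lambda$, we arrive at
\begin{equation}\label{Eup}
\mathcal E:=\|Ru\|^2+n^2\ip{dYu}{Yu}\le C\Big(\Lambda\lambda^2\|u\|_{\mathcal I}^2+\Lambda\lambda^{1/3}+\frac{\lambda^2}\Lambda+\frac{\lambda^2}{J_*^2}\Big).
\end{equation}

{\bf Step 4. Conclusion.} We claim that
\begin{equation}\label{Elow}
\mathcal E\ge c\big(\lambda^{4/3}+\lambda^2/J_*\big).
\end{equation}
If $J>\Lambda$, the second term is at most the first. Note also that $|R_j|\ge\min(|j|,\Lambda)$.

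Suppose first that $n\le\lambda/2$. Then $\|(D^2-\lambda^2)u\|\le\lambda^2/3$, so the part of $u$ with frequencies $|j|\le\Lambda$ has norm at most $4/9$. Hence $J>\Lambda$ and $\mathcal E\ge\Lambda^2/2$, which gives \eqref{Elow}.

Suppose next that $n>\lambda/2$. The Poincar\'e inequality gives, for small $\epsilon$ and $z\in H^1(\mathbb T)$,
\[
\|z\|^2\le C\big(\epsilon^2\|Dz\|^2+\|z\|^2_{L^2(d\ge\epsilon)}\big)\le C\big(\epsilon^2\|Dz\|^2+\epsilon^{-1}\ip{dz}{z}\big).
\]
Take $z=Yu$ and $\epsilon=n^{-2/3}$. Since $\|DYu\|+\Lambda\|(1-Y)u\|\le C\|Ru\|$, we get $\mathcal E\ge c\lambda^{4/3}$. If $J\le\Lambda$, then $Yu=u$ and $\|u\|_{L^\infty}^2\le CJ$. At least half of the mass of $u$ then lies in $\{d\ge c/J\}$, so $\mathcal E\ge c\lambda^2/J$. This proves \eqref{Elow}.

Fix $\gamma$ so large that the term $C\lambda^2/\Lambda=C\lambda^{4/3}/\gamma$ in \eqref{Eup} is absorbed by \eqref{Elow}. For large $\lambda$ and $J$, the terms $C\Lambda\lambda^{1/3}$ and $C\lambda^2/J_*^2$ are absorbed as well. We obtain $\lambda^{4/3}\le C\Lambda\lambda^2\|u\|_{\mathcal I}^2$, as required.
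\end{proof}

The next lemma shows that the exponent $4/3$ is attained when $J$ is of order $n^{2/3}$.

\begin{lemma}\label{lem-mode}
Let $J=4l^2$ and $n=8l^3$, where $l$ is a large integer. Then $\Pi_JH$ has an odd normalized eigenfunction $u\in\mathcal T_J$, with eigenvalue $\lambda^2\le2n^2$, such that
\[
\int_{\mathbb T}|\sin\theta|^3|u|^2\,d\theta\le CJ^{-2}.
\]
\end{lemma}

\begin{proof}
Write $s=|\sin\theta|$ and $V_*=\max V$. Then $cs\le V_*-V\le Cs$ and $n^2=J^3$. The odd $\pi$-periodic elements of $\mathcal T_J$ form an invariant subspace of $\Pi_JH$. Let $\lambda^2$ be the largest eigenvalue on this subspace, with a real normalized eigenfunction $u$. Clearly $\lambda^2\le n^2V_*+J^2\le2n^2$.

For a fixed nonzero $\vartheta\in C_c^\infty(0,1)$, consider the test function $z=\sum_j\vartheta(2j/J)\sin2j\theta$. It satisfies $\|z\|^2\ge cJ$ and $|z|\le CJ(1+Js)^{-2}$, so $\int s|z|^2\le C\|z\|^2/J$. Hence
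\begin{equation}\label{top}
n^2V_*-\lambda^2\le CJ^2,\qquad n^2\!\int su^2\le C\big(\|Du\|^2+n^2V_*-\lambda^2\big)\le CJ^2 .
\end{equation}

Put $\phi_0=\sin2\theta$. In the function
\[
2(J+1)s^2u+\phi_0u'+\tfrac12\phi_0'u
\]
the terms in $\sin((J+2)\theta)$ cancel. It therefore belongs to $\mathcal T_J$ and is orthogonal to $(H-\lambda^2)u$. Integration by parts, $|\phi_0|\le2s$ and \eqref{top} give
\[
\ip{(H-\lambda^2)u}{\phi_0u'+\tfrac12\phi_0'u}=\int\Big(\phi_0'(u')^2-\tfrac14\phi_0'''u^2-\tfrac12n^2V'\phi_0u^2\Big)=O(J^2).
\]
Thus $\ip{(H-\lambda^2)u}{s^2u}=O(J)$. Moreover,
\[
\ip{D^2u}{s^2u}\le\|D(u\sin\theta)\|^2\le(J+1)^2\|su\|^2.
\]
With $\mathcal J=\int s^3u^2$, the first bound in \eqref{top} and H\"older's inequality now give
\[
cJ^3\mathcal J\le n^2\!\int s^2(V_*-V)u^2\le CJ^2\|su\|^2+CJ\le CJ^2\mathcal J^{2/3}+CJ .
\]
It follows that $\mathcal J\le CJ^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-rect}]
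Different modes $\sin ny$ are orthogonal on $\mathbb G$. Summing \eqref{1d} over $n$ therefore gives, for $z\in\mathbb V_h$ and $\lambda\ge0$,
\begin{equation}\label{2d}
\|z\|^2\le C(1+\lambda)^{4/3}\big(\|z\|_{L^2(\mathbb G)}^2+(1+\lambda)^{-2}\|(\mathbb L_h-\lambda^2)z\|^2\big),
\end{equation}
with norms taken on the rectangle.

Let $U=(u,v)$, $F=(\mathbb A_h^0-i\lambda)U$, $S=\mathbb L_h^{1/2}\ge1$ and $z_\pm=(v\pm iSu)/\sqrt2$. In these unitary coordinates $\mathbb A_h^0$ acts as $\pm iS$. Hence $\|z_-\|\le\|F\|$ and $\|(S-\lambda)z_+\|\le\|F\|$. The function $z=\mathbf 1_{[-1,1]}(S-\lambda)z_+$ satisfies
\[
\|z_+-z\|\le\|F\|,\qquad\|(\mathbb L_h-\lambda^2)z\|\le(2\lambda+1)\|F\|,\qquad\|z\|_{L^2(\mathbb G)}\le\sqrt2\|v\|_{L^2(\mathbb G)}+2\|F\| .
\]
By \eqref{2d}, condition \eqref{hautus} holds with $k(\lambda)=(1+\lambda)^{4/3}$. Negative $\lambda$ is handled by complex conjugation. Lemma \ref{lem-abs}(i) gives both upper bounds.

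For the lower bound, take $J$ and $n$ as in Lemma \ref{lem-mode}, and let $h^{-2}=(J\pi/2)^2+n^2$. The strip $\mathbb G$ lies in $\{|x|\le1/2\}$, where $|\sin\theta|\ge2^{-1/2}$. So $\mathbb A_h^0$ has a unit eigenvector $U$ with frequency $O(l^3)$ and $\|B_hU\|^2\le Cl^{-4}$. Lemma \ref{lem-abs}(ii), with $l$ the integer part of a large multiple of $t^{1/4}$, gives the bound $ct^{-3/4}$.
\end{proof}

\begin{remark}
We do not know whether the logarithm in Theorem \ref{th-obs} is needed when $g_0$ is not tempered. General manifolds with boundary, and Fourier truncation to a cube instead of a ball, are not covered by our results.
\end{remark}

\end{document}
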